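# The Coincidence of User and System Optimization in a General Network

Claude

*Autonomous unpublished manuscript*

Networks with separable, strictly convex link costs are studied. We ask when the user optimized flow minimizes the total cost for every choice of the demands. For any directed network in which all connected pairs may have demand and all paths are allowed, the cost functions with this property are determined completely, without assuming differentiability. When the pairs or paths are restricted, we obtain an exact criterion in terms of the equilibria, and a necessary condition on the form of the flows and costs. Finally, for links which share one convex congestion function, we find the condition on that function which is necessary and sufficient for user optimization to become optimal in heavy traffic on all networks.

Key words: Functional equation; marginal cost toll; price of anarchy; regular variation; traffic equilibrium.

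## Introduction

Traffic may be assigned to a network so that the total cost is least, or so that no traveler can find a cheaper path. It has been known since Pigou [1] and Wardrop [2] that the two assignments usually differ. Beckmann, McGuire and Winsten [3] showed that marginal cost tolls reconcile them.

Dafermos and Sparrow [4, sec. 1.3] asked when no toll is needed. For a given network, which cost functions make the two assignments coincide for all demands? They showed that total costs $g_ax^\eta$ with a common exponent do so on every network. They also remarked that particular networks admit further solutions, but did not determine these.

Later work has concentrated on the ratio of the two total costs, called the price of anarchy. Worst case bounds are given in [5, 6]. Colini-Baldeschi, Klimm and Scarsini [7] characterize the classes of cost functions for which constant tolls give optimality at all demands on all networks. In [8, 9, 10] the price of anarchy is shown to tend to one in heavy traffic under hypotheses of regular variation, and [8, 9] give examples in which it does not. Wu, Möhring, Chen and Xu [10] call the networks sought by Dafermos and Sparrow "well designed." We know of no earlier classification of them for a given network.

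The present paper has two main sections. Section 1 treats exact coincidence.

- Section 1.2 gives a lower bound for the loss caused by user optimization. It shows that coincidence forces the equilibrium flows to scale in proportion to the demands.
- Section 1.3 solves the problem of Dafermos and Sparrow for every directed network with unrestricted pairs and paths. On a two-way, 2-connected network with unbounded latencies, their solutions are the only ones. On such a network, with differentiable costs, marginal cost pricing is essentially the only link-by-link pricing rule that works for all demands.
- Section 1.4 treats restricted pairs and paths. Here we do not obtain an explicit list. We prove that, near each demand of a dense set, each group of proportionally loaded links either has a flow linear in the demands or has a total cost which is a finite sum of powers and logarithms.

Section 2 treats heavy traffic, for links which differ only in length and capacity and share a convex congestion function. Regular variation of that function turns out not to be necessary. The exact condition is that the marginal cost be regularly varying of index one *as a function of the average cost*.

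## 1. Coincidence at Every Demand

### 1.1. Generalities

A network has a finite set $\mathcal L$ of links and a finite set $\mathcal W$ of pairs. Each pair $w$ has a nonempty family $\mathcal P_w$ of allowed paths. In general a path may be any nonempty set of links.

We say that **travel is unrestricted** in the following case. The links are the arcs of a directed graph without loops, parallel arcs being permitted. The set $\mathcal W$ consists of all connected ordered pairs of distinct nodes, and $\mathcal P_w$ consists of all simple paths joining $w$.

A demand $d=(d_w)\ge0$ is distributed among the allowed paths. The resulting vectors $x=(x_a)$ of link flows form a polytope $X(d)$, and $X(td)=tX(d)$.

As in [4], the total cost $c_a$ of link $a$ is continuous, strictly increasing and strictly convex on $[0,\infty)$, with $c_a(0)=0$. The average cost, or *latency*, is $\ell_a(x)=c_a(x)/x$, extended continuously to $0$. It is strictly increasing. The marginal cost $m_a$ is the right derivative of $c_a$. We set
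$$h_a=\ell_a(0),\qquad H_a=\sup\ell_a\le\infty .$$
Then $m_a(0)=m_a(0+)=h_a$, and $h_a<\ell_a(x)<m_a(x)<H_a$ for $x>0$. Put
$$C(x)=\sum_a c_a(x_a),\qquad \Phi(x)=\sum_a\int_0^{x_a}\ell_a(y)\,dy .$$

The system optimum $x^*(d)$ is the minimizer of $C$ on $X(d)$. A flow pattern is an *equilibrium* if every used path is shortest, among the paths of its pair, for the lengths $\ell_a(x_a)$. We need two standard facts [3, 4].

**(A)** The equilibria are exactly the feasible patterns whose link flows minimize $\Phi$ on $X(d)$. The minimizer $x(d)$ is unique, and hence continuous in $d$.

**(B)** If every used path is shortest for the lengths $m_a(x_a)$, then $x=x^*(d)$. Indeed, $C(y)-C(x)\ge\sum m_a(x_a)(y_a-x_a)\ge0$ for all $y\in X(d)$.

DEFINITION (1.1): The network is **efficient** if $x(d)=x^*(d)$ for every $d$.

### 1.2. The Scaling Law

At the demand $td$ two flows suggest themselves: the equilibrium $x(td)$, and the rescaled equilibrium $tx(d)$. On the average they cost exactly the same.

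THEOREM (1.1): *For every network and every demand $d$,*
$$\int_0^1 C(x(td))\,\frac{dt}t=\int_0^1 C(tx(d))\,\frac{dt}t. \tag{1.1}$$
*Consequently, with $J(x,y)=\frac12C(x)+\frac12C(y)-C\big(\frac{x+y}2\big)$,*
$$\int_0^1\big[C(x(td))-C(x^*(td))\big]\frac{dt}t\ \ge\ \int_0^1J\big(x(td),\,tx(d)\big)\frac{dt}t. \tag{1.2}$$

PROOF: For fixed $y$ we have $\frac d{dt}\Phi(ty)=C(ty)/t$. The right side of (1.1) therefore equals $\Phi(x(d))$.

Let $V(t)=\Phi(x(td))$ and $y(t)=x(td)/t$. By (A), $y(t)$ minimizes $\Phi(ty)$ over $y\in X(d)$. Hence
$$\Phi(t'y(t'))-\Phi(ty(t'))\le V(t')-V(t)\le\Phi(t'y(t))-\Phi(ty(t)).$$
Since $y(t)$ is continuous, we obtain the familiar formula $V'(t)=C(x(td))/t$ (compare [11]). As $V(0+)=0$, the left side of (1.1) also equals $\Phi(x(d))$.

The midpoint of $x(td)$ and $tx(d)$ lies in $X(td)$, so its cost is at least $C(x^*(td))$. Integrating this inequality and using (1.1) gives (1.2). Q.E.D.

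For quadratic costs $g_ax^2+h_ax$ we have $J(x,y)=\frac14\sum g_a(x_a-y_a)^2$. Thus any departure of the equilibrium from proportional growth gives an explicit lower bound for the loss.

For $q\in\mathcal P_w$, let $e_q(d)$ be the amount by which the equilibrium latency of $q$ exceeds that of a shortest path of $w$.

THEOREM (1.2): *A network is efficient if and only if, for every $d$,*

*(a) $x(td)=tx(d)$ for all $t>0$, and*

*(b) $t\,e_q(td)$ is nondecreasing in $t>0$ whenever $q\in\mathcal P_w$ and $d_w>0$.*

PROOF OF SUFFICIENCY: Fix an equilibrium pattern for $d$, with link flows $x$. By (a) and (A), its multiple by $t$ is an equilibrium for $td$. If $p\in\mathcal P_w$ is used, then
$$t\,e_q(td)=\sum_{a\in q}t\ell_a(tx_a)-\sum_{a\in p}t\ell_a(tx_a).$$
This is a difference of convex functions of $t$. Its right derivative is
$$\sum_{a\in q}m_a(tx_a)-\sum_{a\in p}m_a(tx_a). \tag{1.3}$$
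By (b), this is nonnegative at $t=1$, and (B) applies.

PROOF OF NECESSITY: The left side of (1.2) vanishes, while $J(x,y)>0$ for $x\ne y$. By continuity $x(td)=tx(d)$ for $t\le1$. Since $d$ is arbitrary, (a) follows.

For all but countably many $t$, each $c_a$ with $x_a>0$ is differentiable at $tx_a$. For such $t$ the quantity (1.3) is nonnegative, since otherwise a small transfer from $p$ to $q$ would lower $C$. This gives (b). Q.E.D.

### 1.3. Networks With Unrestricted Travel

DEFINITION (1.2): A **fork** consists of two distinct paths $P,Q$ with the same origin, the same destination, and no other common node. It is **long** if it has at least three links, and otherwise it consists of two parallel links. It is **live** if both paths are shortest for some choice of link lengths $L_a\in(h_a,H_a)$, $a\in\mathcal L$.

Forks are the paired alternative segments of Bar-Gera [12]. Whether a fork is live is a question of linear inequalities involving only the graph and the numbers $h_a,H_a$. If all latencies are unbounded, every fork is live.

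THEOREM (1.3): *A network with unrestricted travel is efficient if and only if the following two conditions hold.*

*(i) For every live fork consisting of two parallel links $a,b$, there is $\kappa>0$ such that $\ell_b(x)=\ell_a(\kappa x)$ for all $x$.*

*(ii) For every live long fork $P,Q$, there are $\beta>0$ and $g_a>0$ such that*
$$\ell_a(x)=h_a+g_ax^\beta\quad(a\in P\cup Q),\qquad \sum_{a\in P}h_a=\sum_{a\in Q}h_a .$$

We first establish two lemmas. The first shows that short trips can produce any prescribed tie.

LEMMA (1.1): *Let travel be unrestricted, and let both paths of a fork $P,Q$ be shortest for lengths $L_a\in(h_a,H_a)$. Then some demand has an equilibrium in which $\ell_a(x_a)\le L_a$ for all links, with equality on the fork, and in which each of $P,Q$ carries a flow of at least $\frac12\min_{a\in P\cup Q}x_a>0$.*

PROOF: Let $D_a\le L_a$ be the $L$-distance from the tail of $a$ to its head. Put $\hat L_a=\max(h_a,D_a)$ and $x_a=\ell_a^{-1}(\hat L_a)$. Since $D_a\le\hat L_a\le L_a$, the lengths $\hat L$ and $L$ give the same distances. On the fork, $\hat L_a=L_a$.

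Send the stated amount along each of $P,Q$. Make up the rest of each $x_a$ by trips which use the single link $a$. If $x_a>0$, then $\hat L_a=D_a$, so these trips also follow shortest paths. The pattern is therefore an equilibrium for the demand which it serves. Q.E.D.

The second is a local form of Pexider's equation [13].

LEMMA (1.2): *Let $n\ge3$, let $\varepsilon_1,\dots,\varepsilon_n$ be nonzero, and let $\sum\varepsilon_iL_i=0$. Let $\psi_i$ be continuous on $I_i=\{L:|\varepsilon_i(L-L_i)|<r\}$. Suppose that $\sum\varepsilon_i\psi_i(L_i')=0$ whenever $L'_i\in I_i$ and $\sum\varepsilon_iL'_i=0$. Then the $\psi_i$ are affine on the intervals $I_i$, with a common slope.*

PROOF: Put $f_i(u)=\varepsilon_i[\psi_i(L_i+u/\varepsilon_i)-\psi_i(L_i)]$. Varying two coordinates gives $f_i(u)=-f_j(-u)$ for $i\ne j$. Since $n\ge3$, all the $f_i$ equal one odd function $f$. Varying three coordinates gives $f(u+v)=f(u)+f(v)$ when $u,v,u+v\in(-r,r)$. By continuity, $f$ is linear. Q.E.D.

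We now prove Theorem (1.3). Write $B=\prod_a(h_a,H_a)$.

PROOF OF SUFFICIENCY: Put $\psi_a=m_a\circ\ell_a^{-1}$. The map $\psi=(\psi_a)$ sends $B$ into $B$. In case (i), $\psi_a$ and $\psi_b$ are the same strictly increasing function. In case (ii), $\psi_a(L_a)=(\beta+1)L_a-\beta h_a$. Hence, for every live fork and every $L\in B$, the difference in length between the two paths has the same sign for $L$ and for $\psi(L)$.

We claim that a path $p$ which is shortest for $L\in B$ is shortest for $\psi(L)$. Let $L^\lambda=(1-\lambda)L+\lambda\psi(L)$, and take the largest $\lambda\in[0,1]$ for which $p$ is shortest. If $\lambda<1$, some path $q$ is tied with $p$ at $\lambda$ and is shorter afterward.

Since the lengths are positive, the two shortest paths $p,q$ visit their common nodes in the same order. They therefore differ along a succession of forks, each of which is live and is tied for $L^\lambda$. By the agreement of signs, these forks are tied for both $L$ and $\psi(L)$. Thus $p$ and $q$ are tied for every parameter value. This contradiction proves the claim.

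Now let $p$ be a used path of an equilibrium with link flows $x$. Give each loaded link the length $\ell_a(x_a)$, and each unloaded link the length $h_a+\epsilon$. For small $\epsilon>0$ this vector lies in $B$, and $p$ is still shortest. Apply the claim and let $\epsilon\to0$. It follows that $p$ is shortest for the lengths $m_a(x_a)$. By (B), the equilibrium is optimal.

PROOF OF NECESSITY: Let $P,Q$ be a live fork, with corresponding lengths $L\in B$. Increase the lengths outside the fork slightly. Then $P,Q$ are the only shortest paths between their ends. They remain shortest under every small change $L'$ of the lengths on the fork which preserves their tie.

Apply Lemma (1.1) to $L'$. By Theorem (1.2) and (A), every positive multiple of the resulting pattern is an equilibrium. Both paths are used, so
$$\sum_{a\in P}\ell_a\big(t\,\ell_a^{-1}(L'_a)\big)=\sum_{a\in Q}\ell_a\big(t\,\ell_a^{-1}(L'_a)\big)\qquad\text{for all }t>0. \tag{1.4}$$
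For two parallel links, this is condition (i). For a long fork, letting $t\to0$ gives $\sum_Ph_a=\sum_Qh_a$.

It remains to find the latencies on a long fork. Apply Lemma (1.2) to (1.4) with $t=e^\tau$, and put $\lambda_a(\sigma)=\ell_a(e^\sigma)$. We obtain a function $A$, common to the links of the fork, such that
$$\lambda_a(\tau+\sigma')-\lambda_a(\tau+\sigma)=A(\tau)\,[\lambda_a(\sigma')-\lambda_a(\sigma)]. \tag{1.5}$$
This holds for all real $\tau$, and for all $\sigma,\sigma'$ in an open interval which depends on $a$ but not on $\tau$.

By (1.5), $A$ is positive and continuous. Using (1.5) twice gives $A(\tau+\tau')=A(\tau)A(\tau')$ for all $\tau$ and all small $\tau'$. Hence $A(\tau)=e^{\beta\tau}$ for some real $\beta$. For a fixed small $\delta>0$, equation (1.5) now reads
$$\lambda_a(\tau)-\lambda_a(\tau-\delta)=k_ae^{\beta\tau}\qquad\text{for all }\tau,$$
with $k_a>0$. Sum this over $\tau,\tau-\delta,\tau-2\delta,\dots$. The left sides add up to the finite number $\lambda_a(\tau)-h_a$. Thus $\beta>0$ and $\lambda_a(\tau)=h_a+g_ae^{\beta\tau}$ with $g_a>0$. Q.E.D.

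REMARK (1.1): A link on no live fork may have any cost. Positive values of $h_a$ can also occur on long forks. For example, a one-way rectangular grid with latencies $h_a+g_ax^4$ is efficient if $h_a$ is proportional to the length of the street, whatever the $g_a>0$ may be.

Two-way streets leave much less freedom. Call a network **two-way and 2-connected** if its underlying simple graph is 2-connected, with at least three nodes, and every edge carries links in both directions.

LEMMA (1.3): *In such a network, numbers $\beta_a$ which are constant on every long fork are all equal. Numbers $k_a$ with $\sum_Pk_a=\sum_Qk_a$ on every long fork have the form $k_a=\pi(\text{head of }a)-\pi(\text{tail of }a)$.*

PROOF: Take a cycle with $n\ge3$ edges. On it choose clockwise links $a_1,\dots,a_n$ and opposite links $b_1,\dots,b_n$. The link $a_i$ forms a long fork with the path made of the $b_j$, $j\ne i$. These forks overlap and cover all $2n$ links. Any two edges lie on a common cycle, and the choice among parallel links is arbitrary. The first assertion follows.

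Let $K=\sum k_{a_i}$ and $K'=\sum k_{b_i}$. The forks give $k_{a_i}=K'-k_{b_i}$, whence $K=(n-1)K'$. By symmetry $K'=(n-1)K$. Thus $K=K'=0$ and $k_{a_i}=-k_{b_i}$. So $k$ is antisymmetric and has zero sum around every cycle, which gives the second assertion. Q.E.D.

THEOREM (1.4): *Let the network be two-way and 2-connected, with unrestricted travel and unbounded latencies.*

*(a) It is efficient if and only if $c_a(x)=g_ax^\eta$ for all links, with one exponent $\eta>1$.*

*(b) Suppose the $c_a$ are continuously differentiable. Let a user of link $a$ face a price $p_a(x_a)$, tolls included, where $p_a$ is continuous and strictly increasing. The optimal patterns use only paths of least price, for every demand, if and only if*
$$p_a(x)=A\,c_a'(x)+\pi(\text{head of }a)-\pi(\text{tail of }a)$$
*for a constant $A>0$ and a function $\pi$ on the nodes.*

PROOF OF SUFFICIENCY: Part (a) is the observation of [4]. In (b), the prices order the paths of each pair exactly as the marginal costs do.

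PROOF OF NECESSITY: (a) Every link lies on a long fork, and every fork is live. By Theorem (1.3) and Lemma (1.3), the exponents agree and $h$ is a potential difference. Since $h\ge0$ in both directions of each edge, $h=0$.

(b) The optimal patterns are the equilibria for the latencies $c_a'$. The proof of Lemma (1.1) applies to these latencies. Hence every tie of lengths $L_a>h_a$ on a long fork is preserved by the maps $p_a\circ(c_a')^{-1}$. Each value $L_a>h_a$ occurs in such a tie. By Lemma (1.2) the maps are locally affine, hence affine, with a common slope on each long fork. Their constant terms have equal sums on the two paths. Lemma (1.3) completes the proof. Q.E.D.

### 1.4. Networks With Restricted Travel

When pairs or paths are restricted, Lemma (1.1) is not available and new efficient networks appear. For instance, take any number of identical links, and let each pair choose one link from its own prescribed subset. Latencies and marginal costs order the links in the same way, so the network is efficient whatever the common cost may be.

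Its flows are piecewise linear in the demands. We show that such linearity is necessary unless the costs have a very special form. By a **power sum** we mean a finite linear combination of the functions $t^\gamma(\log t)^j$, with complex $\gamma$ and integers $j\ge0$.

THEOREM (1.5): *Let a network with arbitrary pairs and paths be efficient. Every nonempty open set of demands contains a ball $D$ on which the set of loaded links is constant and the following holds. Put two loaded links in the same group if their flows have a constant ratio on $D$, and write $x_a(d)=\lambda_a\xi_S(d)$, with $\lambda_a>0$, for the links of a group $S$. Then, for each group, either*

*(i) $\xi_S$ is a linear function of $d$ on $D$, or*

*(ii) $\sum_{a\in S}c_a(\lambda_at)$ is a power sum on all of $0<t<\infty$, with at most $|\mathcal L|^2$ terms.*

*In particular, if no $c_a$ is bounded by a polynomial, then $x(d)$ is linear on $D$.*

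The elimination in Step 2 is the classical one for abelian relations of a web [14]. The scaling law supplies the smoothness which it needs, and makes the resulting differential equation one with constant coefficients.

PROOF: *Step 1: the flows are smooth.* Let $T(d)$ be the set of paths which are shortest for the lengths $\ell_a(tx_a(d))$ for every $t>0$. By Theorem (1.2) and (A), it contains all used paths.

The sets $\{d:p\in T(d)\}$ and $\{d:x_a(d)=0\}$ are closed, so their boundaries are nowhere dense. We may therefore choose a ball $D$ of positive demands on which $T(d)=T$ and the set $\mathcal A$ of loaded links are constant.

Let $Z'$ be the span of the differences of incidence vectors of paths in $T$ which belong to the same pair. On $D$, the class of $x(d)$ modulo $Z'$ is linear in $d$, and $x(d)\in\mathbb R^{\mathcal A}$. Put $Z=Z'\cap\mathbb R^{\mathcal A}$. There is then a linear map $b$ into $\mathbb R^{\mathcal A}$ such that, for $d\in D$,
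$$x(d)-b(d)\in Z,\qquad \sum_az_a\ell_a(tx_a(d))=0\quad(z\in Z,\ t>0). \tag{1.6}$$

For a smooth probability density $\rho$ with compact support, put
$$\ell_a^\rho(x)=\int\rho(\sigma)\,\ell_a(e^\sigma x)\,d\sigma .$$
This function is infinitely differentiable on $(0,\infty)$, with positive derivative. By averaging, (1.6) also holds for $\ell^\rho$. The form $\sum(\ell_a^\rho)'(x_a)z_a^2$ is positive definite on $Z$. The implicit function theorem, applied at $t=1$, shows that $x(d)$ is infinitely differentiable on $D$.

*Step 2: elimination.* Shrink $D$ so that each ratio $x_a/x_{a'}$, for $a,a'\in\mathcal A$, is constant or has a nowhere vanishing gradient. Let $n$ be the number of groups. Fix $d_0\in D$, and normalize so that $\xi_S(d_0)=1$. Choose a direction $e$ for which the functions $u_S(\theta)=\log\xi_S(d_0+\theta e)$ have distinct derivatives at $0$.

For $z\in Z$, put $G_S(\tau)=\sum_{a\in S}z_a\ell_a^\rho(\lambda_ae^\tau)$. By (1.6),
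$$\sum_SG_S(\tau+u_S(\theta))=0$$
for all $\tau$ and all small $\theta$. Apply $\partial_\theta^{\,j}\partial_\tau^{\,n-j}$ at $\theta=0$, for $j=0,\dots,n-1$. This expresses each sum
$$\sum_Su_S'(0)^j\,G_S^{(n)}(\tau)$$
as a combination of lower derivatives, with coefficients independent of $\tau$, $z$ and $\rho$.

The Vandermonde matrix $(u_S'(0)^j)$ is invertible. Hence the $n^2$ functions $G_S^{(i)}$, $0\le i<n$, satisfy a first order linear system with constant coefficients. Its characteristic polynomial $\Pi$ has degree $n^2$, does not depend on $z$ or $\rho$, and satisfies $\Pi(\partial_\tau)G_S=0$ for every $S$.

*Step 3: the alternative.* Fix $S$. Put $\omega_a=\Pi(\partial_\tau)[\ell_a^\rho(\lambda_ae^\tau)]$ for $a\in S$, and $\omega_a=0$ otherwise. By Step 2, $\omega$ is orthogonal to $Z$. Therefore (1.6) gives
$$\xi_S(d)\sum_{a\in S}\lambda_a\omega_a=\omega\cdot b(d).$$
If the sum is nonzero for some $\rho$ and $\tau$, we have (i).

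Otherwise $\Pi(\partial_\tau)$ annihilates every smoothing of the continuous function $K(\tau)=\sum_{a\in S}\lambda_a\ell_a(\lambda_ae^\tau)$. The kernel of $\Pi(\partial_\tau)$ is finite dimensional, and so is closed under locally uniform limits. It therefore contains $K$. Since $\sum_{a\in S} c_a(\lambda_at)=tK(\log t)$, we have (ii).

The last assertion holds because a power sum has at most polynomial growth. Q.E.D.

The appendix shows that "power sum" in (ii) cannot be replaced by the form $ht+gt^{\beta+1}$ found in Theorem (1.3).

## 2. Coincidence in Heavy Traffic

### 2.1. Generalities

We now adopt the usual model in which the links differ only in length $\alpha_a>0$ and capacity $\kappa_a>0$:
$$\ell_a(x)=\alpha_a\,\varphi(x/\kappa_a). \tag{2.1}$$
The congestion function $\varphi:[0,\infty)\to[0,\infty)$ is assumed convex and strictly increasing. No bound on its growth is imposed, and derivatives are taken from the right.

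Put $c(u)=u\varphi(u)$. For $L>\varphi(0)$, define
$$\chi(L)=\varphi^{-1}(L),\qquad \mu(L)=c'(\chi(L))=L+\chi(L)\,\varphi'(\chi(L)).$$
Thus $\mu(L)$ is the marginal cost when the average cost is $L$. Since $\chi$ is concave, the ratio $\chi(sL)/\chi(L)$ stays between positive constants as $L\to\infty$, for each fixed $s>0$.

DEFINITION (2.1): A network is **asymptotically efficient** if $C(x(d))/C(x^*(d))\to1$ whenever $\sum_wd_w\to\infty$.

### 2.2. The Criterion

THEOREM (2.1): *For a convex, strictly increasing $\varphi$, consider the condition*
$$\lim_{L\to\infty}\frac{\mu(sL)}{\mu(L)}=s\qquad\text{for every }s>0. \tag{2.2}$$
*If it holds, every network with latencies (2.1) is asymptotically efficient, whatever its pairs and paths. If it fails, no network with latencies (2.1), unrestricted travel and a long fork is asymptotically efficient.*

PROOF OF SUFFICIENCY: We use the variational inequality of equilibrium, as in [6], with a multiplier adapted to the most congested link. Put
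$$u_a=x_a(d)/\kappa_a,\quad u_a^*=x^*_a(d)/\kappa_a,\quad U=\max_a u_a,\quad \Lambda=\varphi(U),\quad E=\mu(\Lambda)/\Lambda .$$
As the total demand tends to infinity, so does $U$. The equilibrium cost is at least a fixed positive multiple of $U\Lambda$.

At equilibrium, $\sum\alpha_a\kappa_a\varphi(u_a)(u_a^*-u_a)\ge0$. Hence
$$C(x(d))-C(x^*(d))\le\sum_a\alpha_a\kappa_a\Gamma(u_a),\qquad \Gamma(u)=\max_{v\ge0}\,[c(u)-c(v)+E\varphi(u)(v-u)].$$
It is enough to show that $\Gamma(u)=o(U\Lambda)$ uniformly for $0\le u\le U$. Since $E\varphi(u)\le c'(U)$, the maximum is attained at some $v\le U$.

Potter's bound [15, Theorem 1.5.6], applied to (2.2), gives a number $L_0>2\varphi(0)$ such that
$$\mu(\Lambda)\le2(\Lambda/L)^{3/2}\mu(L)\qquad(L_0\le L\le\Lambda). \tag{2.3}$$
In particular $E=O(\sqrt\Lambda)$. By convexity, $\mu(L)-L\ge L-\varphi(0)$, and so $\mu(L)-L\ge\mu(L)/3$ for $L\ge L_0$. Thus
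$$\chi'(L)=\frac{\chi(L)}{\mu(L)-L}\le\frac{3U}{\mu(L)}\qquad(L_0\le L\le\Lambda).$$
Integrating with the help of (2.3), we find for $L_0\le L_1\le L_2\le\Lambda$ that
$$\chi(L_2)-\chi(L_1)\le\frac{12U}E\left(\sqrt{\Lambda/L_1}-\sqrt{\Lambda/L_2}\right). \tag{2.4}$$

Consider any sequence of values $u\le U$ with $U\to\infty$, and put $L=\varphi(u)$. After passing to a subsequence, $L/\Lambda\to s\in[0,1]$.

Suppose $s=0$. We have $\Gamma(u)\le UL+EL(U-u)$. If $L\ge L_0$, this is at most $UL+12U\sqrt{L\Lambda}$, by (2.4). If $L<L_0$, it is at most $UL_0(1+E)$. Both bounds are $o(U\Lambda)$.

Suppose $s>0$. For each $\theta\in(0,1)$, condition (2.2) eventually gives
$$\mu((1-\theta)L)<EL<\mu((1+\theta)L).$$
The maximizing $v$ therefore satisfies $\varphi(v)/L\to1$. By (2.4), $|v-u|=o(U/E)$. The convexity of $c$ now yields
$$\Gamma(u)\le|EL-c'(u)|\,|v-u|\le E\Lambda\,|v-u|=o(U\Lambda).$$

PROOF OF NECESSITY: Let a network with unrestricted travel and a long fork $P,Q$ be asymptotically efficient. Call positive numbers $s_a$, $a\in P\cup Q$, a *tie* if $\sum_P\alpha_as_a=\sum_Q\alpha_as_a$.

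Fix a tie and let $\Lambda\to\infty$. Apply Lemma (1.1) with lengths $\alpha_as_a\Lambda$ on the fork, and a sufficiently large fixed multiple of $\Lambda$ on the other links. We obtain an equilibrium with $\varphi(x_a/\kappa_a)=s_a\Lambda$ on the fork. Each of $P,Q$ carries at least a fixed positive multiple of $\chi(\Lambda)$, and the total cost is $O(\Lambda\chi(\Lambda))$. By asymptotic efficiency,
$$\text{a transfer of flow between }P\text{ and }Q\text{ saves at most }o(\Lambda\chi(\Lambda)). \tag{2.5}$$

*Step 1: the ratio $\mu(2\Lambda)/\mu(\Lambda)$ is bounded for large $\Lambda$.* After exchanging $P$ and $Q$ if necessary, some $a\in P$ has $\alpha_a<\sum_{b\in Q}\alpha_b$. Otherwise each link would be at least as long as the entire opposite path, which is impossible in a long fork. Hence there is a tie with $s_a=1$ and with $s_b=\sigma<1$ throughout $Q$.

Choose $\sigma<\sigma_1<\sigma_2<1$, and put
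$$\Delta_1=\chi(\sigma_1\Lambda)-\chi(\sigma\Lambda),\qquad\Delta_2=\chi(\Lambda)-\chi(\sigma_2\Lambda).$$
Suppose that $\Delta_2/\Delta_1\to0$ along a sequence. Then $\Delta_2=o(\chi(\Lambda))$, so we may transfer $\kappa_a\Delta_2$ from $P$ to $Q$. The cost of $a$ falls by at least $\alpha_a\kappa_a(1-\sigma_2)\Lambda\chi(\Lambda)$. By the convexity of $\varphi$, the latencies on $Q$ rise by $o(\Lambda)$, and hence the costs on $Q$ rise by $o(\Lambda\chi(\Lambda))$. This contradicts (2.5).

Thus $\Delta_1=O(\Delta_2)$. Convexity also gives
$$\Delta_1\ge\frac{(\sigma_1-\sigma)\Lambda}{\varphi'(\chi(\sigma_1\Lambda))},\qquad \Delta_2\le\frac{(1-\sigma_2)\Lambda}{\varphi'(\chi(\sigma_2\Lambda))}.$$
It follows that $\mu(\sigma_2\Lambda)=O(\mu(\sigma_1\Lambda))$. A fixed number of repetitions proves the assertion.

*Step 2: all limits are affine.* By Step 1 and Helly's selection theorem, every sequence $\Lambda\to\infty$ has a subsequence on which $\mu(s\Lambda)/\mu(\Lambda)$ converges for all $s>0$. The limit $\nu(s)$ is positive, finite and nondecreasing.

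Fix a tie and $0<\theta<\min s_a$. Transfer from $P$ to $Q$ the largest available amount $\delta$ which changes no value $\varphi(x_a/\kappa_a)$ by more than $\theta\Lambda$. Either this exhausts the flow on $P$, or
$$\theta\Lambda\le(\delta/\kappa_a)\,\varphi'\big(\chi((s_a+\theta)\Lambda)\big)$$
for some link of the fork. In both cases $\delta$ is at least a fixed positive multiple of $\Lambda\chi(\Lambda)/\mu(\Lambda)$. The first case uses $\mu(\Lambda)\ge\Lambda$, and the second uses Step 1.

The saving is at least
$$\delta\Big[\sum_{a\in P}\alpha_a\mu((s_a-\theta)\Lambda)-\sum_{a\in Q}\alpha_a\mu((s_a+\theta)\Lambda)\Big].$$
By (2.5), $\sum_P\alpha_a\nu(s_a-\theta)\le\sum_Q\alpha_a\nu(s_a+\theta)$. The same holds with $P$ and $Q$ exchanged. Letting $\theta\to0$, we get
$$\sum_{a\in P}\alpha_a\nu(s_a)=\sum_{a\in Q}\alpha_a\nu(s_a) \tag{2.6}$$
for every tie consisting of points of continuity of $\nu$.

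Positive multiples of a tie are ties, and $\nu$ has only countably many discontinuities. Hence each smoothing $\int\rho(\tau)\nu(e^\tau s)\,d\tau$ satisfies (2.6) for all ties. By Lemma (1.2), each smoothing is affine. So is the monotone function $\nu$. Therefore
$$\nu(s)=As+1-A,\qquad0\le A\le1 .$$
The convergence to $\nu$ is locally uniform, since the functions are monotone and the limit is continuous.

*Step 3: $A=1$.* Put $r_n=\mu(2^{n+1})/\mu(2^n)$. Step 2 gives
$$\limsup r_n\le2,\qquad r_{n+1}-(3-2/r_n)\to0 .$$
Since $\mu(L)\ge L$, we also have $\limsup r_n\ge2$. The function $3-2/r$ is increasing and exceeds $r$ on $(1,2)$. Thus, for each $r\in(1,2)$, once $r_n\ge r$ at a sufficiently large index, this inequality persists. Hence $r_n\to2$.

For the sequence of Step 2, choose $n$ with $2^n/\Lambda\in[1,2]$, and pass to a subsequence on which this ratio tends to a number $s$. Then $\nu(2s)=2\nu(s)$, so $A=1$. Every subsequential limit is the identity, and (2.2) follows. Q.E.D.

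### 2.3. Comparison With Regular Variation

Condition (2.2) says that $1+u\varphi'(u)/\varphi(u)$ changes by a factor tending to one while the *latency* changes by a bounded factor.

If $\varphi$ is convex and regularly varying, this quantity converges, by the monotone density theorem [15]. In that case the positive conclusion is already contained in [9, 10]. Those papers also treat nonconvex latencies and links with different congestion functions, which Theorem (2.1) does not cover.

The theorem goes further in both directions. For $\varphi(u)=\exp(u^\gamma)$ with $\gamma\ge1$, we have $\mu(L)=L(1+\gamma\log L)$. Every network built from this function is asymptotically efficient, although $\varphi$ is not regularly varying.

For $\varphi(u)=u^2(1+\epsilon\sin\log u)$ with small $\epsilon>0$, the ratio $\mu(L)/L$ is a nonconstant periodic function of $\log L$. Oscillating costs of this kind are used in [9] to construct a particular counterexample. By Theorem (2.1), this function fails on every network with unrestricted travel and a long fork, for all lengths and capacities.

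## 3. Appendix. An Efficient Network With Nonlinear Flows and Two Exponents

Take five links, with latencies
$$\ell_1(x)=x^2+x^4,\qquad\ell_2(x)=\tfrac16x^2+\tfrac1{18}x^4,\qquad\ell_3(x)=\ell_4(x)=\ell_5(x)=\tfrac23x^2+\tfrac89x^4 .$$
The first pair may use the sets of links $\{1\}$, $\{2,3,4\}$ and $\{2,3,5\}$. The second pair must use $\{3,4,5\}$.

By symmetry and uniqueness, both the equilibrium and the optimum assign flows of the form $u,\ v/2,\ v/2$ to the three paths of the first pair, where $u+v=d_1$. Put
$$g=(v+d_2)^2+\tfrac13d_2^2 .$$
Along the second or third path, the quadratic terms of the latencies add up to $g$, and the quartic terms add up to $g^2$.

A user therefore compares $u^2+u^4$ with $g+g^2$. The marginal costs to be compared are $3u^2+5u^4$ and $3g+5g^2$. Both differences have the sign of $u^2-g$, so the network is efficient.

For $d_1>2d_2/\sqrt3>0$, the equation $u^2=g$ gives
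$$x_1(d)=\frac{d_1+d_2}2+\frac{d_2^2}{6(d_1+d_2)} .$$
This is not linear on any open set. Link 1 forms a group by itself, and its total cost is $x^3+x^5$. Thus alternative (ii) of Theorem (1.5) occurs with two different exponents greater than one.
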